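# Decision Making with Dependent Side Information: Exact Decay Exponent and Decay Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

For unbounded losses whose dominating function has exponential Orlicz expectation $\rho$ of order $p$, Fozunbal and Kalker bounded the failure probability of empirical risk minimization (ERM) by roughly $e^{-(\gamma n)^q}$, with $q=p/(2+p)$. This exponent is loose for independent observations. We show that it is the exact limit on *all* decision policies when the observations may be dependent but their conditional laws define the same solution sets. For every class of losses with moderate sequential growth, ERM attains accuracy $\varepsilon$ with decay constant at least $\varepsilon^2/(2q\rho^2)$, and no policy does better even for two actions. We then find the optimal decay constant of every decision problem about a finite-dimensional conditional mean. It is determined by the smallest ellipsoid of states without a common solution, and it is attained by a policy that needs neither $p$ nor $\rho$. The method of moments turns out to be exactly optimal, while in another problem ERM loses a factor that grows with the dimension.

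## 1 Introduction

A decision-maker who learns from data needs to know how fast the probability of a poor action vanishes. For bounded losses and finitely many actions, independence matters little, because Hoeffding's inequality also holds for martingales. For unbounded losses it matters a great deal. A single unlikely event can inflate the noise in all later observations, so large values can no longer be discarded as isolated outliers.

Fozunbal and Kalker [1] studied independent observations and losses dominated by a function $M$ with $\|M\|_{\psi_p}\le\rho$. Under a growth condition, they obtained for ERM the *decay exponent* $q=p/(2+p)$ and the *decay constant* $\varepsilon^2/(16\rho^2)$. In their model this exponent is not the true one. For classes of finite VC-dimension, Adamczak's inequality [2] gives the exponent $\min\{p,1\}$, up to a logarithm. Robust mean estimators attain exponent one [3], and their optimal constants are now known [4].

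The number $p/(2+p)$ does, however, govern large deviations of martingales. Lesigne and Volný [5] proved this for $p=1$, and it was extended to all $p$ in [6], [7] and to vectors in [8], [9]. The constants in these upper and lower bounds do not match. Moreover, the lower bounds concern the sample mean, and leave open whether another use of the sample could be much better. In learning theory, dependent data are handled by sequential complexities [11], [12], which also give guarantees for ERM [13]. Those works do not determine optimal decay constants for unbounded losses.

This suggests a question: is the exponent of [1] a limit on every policy once independence is dropped, and if so, what is the best decay constant? We keep the Orlicz bound on each observation. We also keep the target, by requiring the *solution defining operator* of [1] to return the same sets for every conditional law of the process.

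We answer both parts. Theorem 3.1 is a finite-sample bound for ERM that yields the decay constant $\varepsilon^2/(2q\rho^2)$. This is $8/q$ times the constant of [1], and Corollary 4.1 shows that no policy can improve it in general. Theorem 4.1 gives the exact optimal constant, together with an optimal policy, for each individual problem whose state is a finite-dimensional conditional mean. As a by-product, we obtain the exact constant in the martingale bounds of [5], [6].

The upper bounds start from Marton's method of conditioning on the failure event [14]. The new step is to truncate each observation at a level set by the likelihood ratio accumulated so far. The lower bound uses processes whose noise grows at the same pace.

## 2 Analytical Setup

Let the observation space $\mathcal O$ be a Borel subset of a Euclidean space, and let the action space $\mathcal G$ be a compact subset of a Euclidean space. The loss $Q(o,g)$ is Borel and lower semicontinuous in $g$. It satisfies $0\le Q(o,g)\le M(o)$ for a Borel *dominating function* $M$. Suprema over $\mathcal G$ of Borel functions are universally measurable, which suffices for all expectations below.

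The side information is a process $(O_t)_{t\ge1}$ with law $P$. We write $O^t=(O_1,\dots,O_t)$, denote by $P_t$ the conditional law of $O_t$ given $O^{t-1}$, and put $P_tf=\int f\,dP_t$. Throughout, $p,\rho>0$ are fixed and
$$q=\frac{p}{2+p},\qquad\text{so that}\qquad \frac1q=1+\frac2p .$$

**Definition 2.1 (Admissible and steady processes).** *A process is* admissible *if $\|M(O_t)\|_{\psi_p}\le\rho$ for every $t$, that is,*
$$\mathrm E_P\exp\{(M(O_t)/\rho)^p\}\le2. \tag{1}$$
*It is* steady *if there is a nonrandom function $\Delta$ such that, almost surely,*
$$P_tQ(\cdot,g)-\min_{g'\in\mathcal G}P_tQ(\cdot,g')=\Delta(g)\quad\text{for all } t \text{ and } g. \tag{2}$$
*Its $\varepsilon$-approximate solution set is then $\mathrm S(P,\varepsilon)=\{g:\Delta(g)\le\varepsilon\}$.*

Every admissible i.i.d. process is steady. Condition (1) constrains only the marginal laws. Imposing it on the conditional laws is a much stronger assumption and leads to faster decay [15].

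**Example 2.1 (System identification).** *Let $O_t=(x_t,y_t)$ with $y_t=\langle h,x_t\rangle+v_t$ and $h\in\mathcal G$, and use the squared loss. Suppose that, given the past, $x_tx_t^{\mathsf T}$ has a fixed mean $\theta$ and $v_tx_t$ has mean zero. The process is steady with $\Delta(g)=\langle g-h,\theta(g-h)\rangle$, however the noise power depends on the past.*

**Example 2.2 (Two actions).** *Let $\mathcal O=\mathbb R$, $\mathcal G=\{-1,1\}$, $Q(o,g)=\max\{-go,0\}$ and $M(o)=|o|$. A process with constant conditional mean $h$ is steady, and the action of the wrong sign has excess risk $|h|$.*

**Definition 2.2 (Decay exponent and decay constant).** *For a family of steady processes and a policy $\boldsymbol A=(A_n)$ of measurable rules $A_n:\mathcal O^n\to\mathcal G$, let*
$$\pi(\boldsymbol A,\varepsilon,n)=\sup_P P\big(A_n(O^n)\notin \mathrm S(P,\varepsilon)\big),\qquad \pi^*(\varepsilon,n)=\inf_{\boldsymbol A}\pi(\boldsymbol A,\varepsilon,n).$$
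*A sequence $\pi_n$ has decay exponent $q$ and decay constant $\gamma$ if $\ln\pi_n=-(1+o(1))(\gamma n)^q$.*

Unless stated otherwise, the family consists of all admissible steady processes. In the proofs we rescale so that $\rho=1$.

## 3 Empirical Risk Minimization

Define the empirical risk and the average conditional risk by
$$J^{(n)}(g)=\frac1n\sum_{t=1}^nQ(O_t,g),\qquad \bar J^{(n)}(g)=\frac1n\sum_{t=1}^nP_tQ(\cdot,g).$$
The policy $\boldsymbol A_{\rm ERM}$ selects a minimizer $\hat g_n$ of $J^{(n)}$. We treat separately the size of the class and the tail of $M$.

### 3.1 Sequential growth

Put $Q_c(o,g)=Q(o,g)\mathbf 1\{M(o)\le c\}$ and
$$\mathcal E(c,n)=\sup_R\ \mathrm E_R\sup_{g\in\mathcal G}\Big|\frac1n\sum_{t=1}^n\big(Q_c(O_t,g)-R_tQ_c(\cdot,g)\big)\Big|,$$
where $R$ ranges over all laws on $\mathcal O^n$. This quantity involves only bounded losses, and it is controlled by sequential Rademacher complexity [11]. Two standard cases cover our examples and the three applications in [1].

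**Lemma 3.1.** *If there are $N$ actions, then $\mathcal E(c,n)\le c\sqrt{\ln(2N)/(2n)}$. If the functions $Q(\cdot,g)$ span a space of dimension $d$, then $\mathcal E(c,n)\le c\sqrt{d/n}$.*

*Proof.* In the first case, Hoeffding's lemma bounds the moment generating function of each of the $2N$ signed sums by $e^{s^2nc^2/8}$. Their expected maximum is therefore at most $\ln(2N)/s+snc^2/8$, and we optimize over $s$.

In the second case, the vectors $Q_c(o,\cdot)$ span a space of bounded functions on $\mathcal G$ of dimension at most $d$. By John's theorem, this space has a Euclidean norm with $\|x\|_\infty\le|x|\le\sqrt d\,\|x\|_\infty$. By orthogonality of martingale differences, the sum has expected squared Euclidean norm at most $ndc^2$. □

### 3.2 Dominating function

The next lemma underlies all our upper bounds. Roughly, an observation can be as large as $v^{1/p}$ only on histories of probability about $e^{-v}$. The noise level therefore enters through $\int_0^w v^{2/p}dv=qw^{1/q}$, rather than through the value $w\cdot w^{2/p}$ given by a fixed truncation.

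**Lemma 3.2.** *Let $P$ satisfy (1) with $\rho=1$. Let $w>0$, $u\ge2/p$, $m=(w+u)^{1/p}$ and $c\ge(w+u+\ln n)^{1/p}$. Let $B$ be an event determined by $O^n$ with $P(B)\ge e^{-w}$. Define*
$$R=P(\cdot\mid B),\qquad \Lambda_t=\frac{P(B\mid O^t)}{P(B)},\qquad m_t=(u+\ln^+\Lambda_{t-1})^{1/p},$$
*and let $K_t=D(R_t\|P_t)$ be the relative entropy of the conditional laws. Then*
$$\mathrm E_R\sum_{t=1}^n m_t^2K_t\le q(w+u)^{1/q}, \tag{3}$$
$$\mathrm E_R\,R_t\big(M\mathbf 1\{M>c\}\big)\le 2c/n\quad\text{for each }t\le n, \tag{4}$$
$$\frac1n\mathrm E_R\sum_{t=1}^n\int_{M>m_t}M\,d|R_t-P_t|\le\tau:=4me^{-u/2}\sqrt{\frac w{2n}}+\frac{c(w+4)}n. \tag{5}$$

*Proof.* We have $\Lambda_0=1$ and $\Lambda_t\le e^w$, so $m_t\le m\le c$. Under $R$, the ratio $\Lambda_t/\Lambda_{t-1}$ is the density $z_t=dR_t/dP_t$ evaluated at $O_t$. Each $\ln\Lambda_t$ is $R$-integrable, since $x\ln x$ is bounded on $[0,e^w]$. Hence
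$$\mathrm E_R\sum_tK_t=\mathrm E_R\ln\Lambda_n\le w. \tag{6}$$

The function $\Phi(x)=\int_0^x(u+\max\{v,0\})^{2/p}dv$ is convex and increasing on $\mathbb R$, and $\Phi'(\ln\Lambda_{t-1})=m_t^2$. Therefore
$$m_t^2\ln(\Lambda_t/\Lambda_{t-1})\le\Phi(\ln\Lambda_t)-\Phi(\ln\Lambda_{t-1}).$$
The sum of the right sides is at most $\Phi(w)\le q(w+u)^{1/q}$. Since $m_t$ is determined by $O^{t-1}$, taking expectations gives (3).

For $s\in\{1,2\}$, the function $x^se^{-x^p}$ decreases when $x^p\ge2/p$. Thus
$$M^s\mathbf 1\{M>a\}\le a^se^{-a^p}e^{M^p}\quad\text{whenever } a^p\ge 2/p. \tag{7}$$
Take $s=1$ and $a=c$, and use $dR/dP\le e^w$ together with (1). This bounds the left side of (4) by $2ce^{w-c^p}\le2c/n$. The same bound holds with $P_t$ in place of $R_t$. So the region $\{M>c\}$ contributes at most $4c/n$ to (5).

It remains to treat $f_t=M\mathbf 1\{m_t<M\le c\}$. By the choice of $m_t$, we have $\Lambda_{t-1}e^{-m_t^p}\le e^{-u}$. Hence (7) with $s=2$ gives
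$$\mathrm E_RP_tf_t^2=\mathrm E_P\big[\Lambda_{t-1}f_t(O_t)^2\big]\le2m^2e^{-u}. \tag{8}$$
Now $|z-1|\le(\sqrt z-1)^2+2|\sqrt z-1|$, and the squared Hellinger distance $P_t(\sqrt{z_t}-1)^2$ is at most $K_t$. It follows that
$$\int f_t\,d|R_t-P_t|\le cK_t+2\sqrt{K_t\,P_tf_t^2}.$$
By (6), (8) and the Cauchy–Schwarz inequality, the expected sum over $t$ is at most $cw+2\sqrt{2nw}\,me^{-u/2}$. Dividing by $n$ proves (5). □

### 3.3 Sufficient condition

**Theorem 3.1.** *Let $\beta\in(0,1)$, $w=\ln(1/\beta)$, $u\ge2/p$ and $c\ge\rho(w+u+\ln n)^{1/p}$. Put*
$$\delta=\rho\big(\sqrt q+4e^{-u/2}\big)\sqrt{\frac{(w+u)^{1/q}}{2n}}+\frac{c(w+8)}n .$$

1. *For every admissible process, with probability at least $1-\beta$,*
$$\sup_g|J^{(n)}(g)-\bar J^{(n)}(g)|\le\mathcal E(c,n)+\delta .$$
2. *If the process is also steady, then $\Delta(\hat g_n)\le\mathcal E(c,n)+2\delta$ with probability at least $1-\beta$.*
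3. *Let $\gamma=\varepsilon^2/(2q\rho^2)$ and $c(n)=\rho(\gamma n)^{1/(2+p)}$. If $\mathcal E(c(n),n)\to0$, then*
$$\pi(\boldsymbol A_{\rm ERM},\varepsilon,n)\le\exp\{-(1-o(1))(\gamma n)^q\}. \tag{9}$$

*Proof.* Let $B$ be any event determined by $O^n$ with $P(B)\ge\beta$, and define $R$ as in Lemma 3.2. Write
$$J^{(n)}(g)-\bar J^{(n)}(g)=\frac1n\sum_t\big(Q(O_t,g)-R_tQ(\cdot,g)\big)+\frac1n\sum_t(R_t-P_t)Q(\cdot,g). \tag{10}$$
Split the first term according to whether $M\le c$. By the definition of $\mathcal E$ and by (4), the $R$-expectation of its supremum in absolute value is at most $\mathcal E(c,n)+4c/n$.

Split the second term according to whether $M\le m_t$. Since $Q\mathbf 1\{M\le m_t\}$ takes values in $[0,m_t]$, Pinsker's inequality gives
$$\sup_g|(R_t-P_t)Q(\cdot,g)|\le m_t\sqrt{K_t/2}+\int_{M>m_t}M\,d|R_t-P_t|.$$
By (3), (5) and the Cauchy–Schwarz inequality, the average of this over $t$ has $R$-expectation at most
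$$\sqrt{q(w+u)^{1/q}/(2n)}+\tau\le\delta-4c/n. \tag{11}$$
Thus $\mathrm E_R\sup_g|J^{(n)}-\bar J^{(n)}|\le\mathcal E(c,n)+\delta$. If the event that the supremum exceeds this number had probability at least $\beta$, we could take it as $B$ and reach a contradiction. This proves the first assertion.

For the second, fix $g^o$ with $\Delta(g^o)=0$. Since $J^{(n)}(\hat g_n)\le J^{(n)}(g^o)$,
$$\Delta(\hat g_n)\le\sup_g|J^{(n)}(g)-\bar J^{(n)}(g)|+\big(J^{(n)}(g^o)-\bar J^{(n)}(g^o)\big).$$
At the fixed action $g^o$, the first term of (10) has $R$-expectation zero. So by (11) the last bracket has $R$-expectation at most $\delta$, and we conclude as before.

For the third, fix $\kappa\in(0,1)$ and take $w=(\kappa\gamma n)^q$, $u=\ln n$ and $c=c(n)$. These choices are allowed for large $n$. Then $cw/n=O(n^{-1/(2+p)})$, so $\mathcal E(c,n)+2\delta\to\sqrt\kappa\,\varepsilon<\varepsilon$. Hence $\pi(\boldsymbol A_{\rm ERM},\varepsilon,n)\le e^{-w}$ for large $n$. Let $\kappa\uparrow1$. □

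If $\mathcal E(c,n)$ is of order $c\sqrt{G/n}$ for some entropy $G$, the hypothesis of the third assertion reads $G=o(n^q)$. It is thus the sequential counterpart of the growth condition in [1, Thm. 3.1]. It holds for every $\varepsilon$ in both cases of Lemma 3.1, and in particular in Examples 2.1 and 2.2. ERM is then strongly consistent, by the Borel–Cantelli lemma.

## 4 Optimal Decision Policy

We now determine what the best policy achieves in each problem about a conditional mean. Let $\mathcal O=\mathbb R^l$ carry an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Let the state space be any nonempty set
$$\mathcal H\subset\{h:\|h\|<\rho(\ln2)^{1/p}\}.$$
For $h\in\mathcal H$, let $\mathscr P_h$ consist of the processes that satisfy (1) with $M=\|\cdot\|$ and have $\mathrm E[O_t\mid O^{t-1}]=h$ for all $t$. The restriction on $\mathcal H$ says that the constant process $O_t=h$ satisfies (1) strictly.

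If differences of losses are affine in $o$ and risks are finite, these processes are steady and their solution sets depend only on $h$. We allow more generally any nonempty closed solution sets $\mathrm S(h,\varepsilon)\subset\mathcal G$. Failure probabilities are maximized over $h\in\mathcal H$ and $P\in\mathscr P_h$.

### 4.1 Ambiguity radius

Let $\mathcal C$ be the convex hull of $\{xx^{\mathsf T}:\|x\|\le1\}$, and let $\mathcal C_+$ be the set of its positive definite elements. For the Euclidean norm, $\mathcal C_+$ consists of the positive definite matrices of trace at most one. Fix $\Sigma_0\in\mathcal C_+$, and write $|z|_\Sigma=(z^{\mathsf T}\Sigma^{-1}z)^{1/2}$.

**Definition 4.1 (Ambiguity radius).** *A finite set $F\subset\mathcal H$ is* conflicting *if $\bigcap_{h\in F}\mathrm S(h,\varepsilon)=\emptyset$. The* ambiguity radius *is*
$$r_*=\inf\Big\{\max_{h\in F}|h-y|_\Sigma:\ F\text{ conflicting},\ y\in\mathbb R^l,\ \Sigma\in\mathcal C_+\Big\},$$
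*with $\inf\emptyset=\infty$.*

Measuring difficulty through sets of states without a common solution goes back to information-based complexity [16]. Here the states must fit in one ellipsoid, because a single noise covariance has to conceal all of them at once.

**Lemma 4.1.** *For every $z\in\mathbb R^l$, we have $\inf_{\Sigma\in\mathcal C_+}|z|_\Sigma=\|z\|$.*

*Proof.* If $\|\lambda\|_*\le1$, then $\lambda^{\mathsf T}\Sigma\lambda\le1$, so $\langle\lambda,z\rangle\le|z|_\Sigma$. Hence $\|z\|\le|z|_\Sigma$. Conversely, for $z\ne0$ let $x=z/\|z\|$ and $\Sigma=(1-\eta)xx^{\mathsf T}+\eta\Sigma_0$. Then $|x|_\Sigma^2\le1/(1-\eta)$, and we let $\eta\downarrow0$. □

### 4.2 Confidence ellipsoid

Let $U(o)=o/\|o\|$, with $U(0)=0$. For $n\ge3$ put $\eta_n=1/\ln n$ and
$$\bar O_n=\frac1n\sum_{t=1}^nO_t,\qquad W_n=\frac1n\sum_{t=1}^nU(O_t)U(O_t)^{\mathsf T},\qquad \hat\Sigma_n=(1-\eta_n)W_n+\eta_n\Sigma_0\in\mathcal C_+ .$$
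The matrix $W_n$ is the sign covariance matrix of robust statistics [17]. The next bound has the form of a self-normalized inequality [18], but its normalization uses only the directions of the observations.

**Lemma 4.2.** *For every $r>0$, uniformly over $h\in\mathcal H$ and $P\in\mathscr P_h$,*
$$P\big(|\bar O_n-h|_{\hat\Sigma_n}\ge r\big)\le\exp\Big\{-(1-o(1))\Big(\frac{nr^2}{2q\rho^2}\Big)^q\Big\}.$$

*Proof.* With $\rho=1$ we have $\|h\|<1$. All estimates below are uniform in $h$, $P$ and $\lambda$. Put $z=\bar O_n-h$ and
$$T(\lambda)=\langle\lambda,z\rangle-\tfrac12\lambda^{\mathsf T}W_n\lambda .$$
Fix $0<s<s'<r^2/2$ and let $w=(ns/q)^q$. We first show that, for large $n$,
$$P(T(\lambda)\ge s')<e^{-w}\quad\text{for each fixed }\lambda\text{ with }\|\lambda\|_*\le\ln n. \tag{12}$$

Suppose not. Apply Lemma 3.2 to the event $\{T(\lambda)\ge s'\}$, with $u=\sqrt w$ and $c=(w+u+\ln n)^{1/p}$. Both $\tau$ and $\kappa:=2u^{-1/p}\ln n$ are bounded by negative powers of $n$, and $m_t\ge u^{1/p}\ge1$. Let
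$$X(o)=\langle\lambda,o-h\rangle,\qquad X_t=X\mathbf 1\{M\le m_t\}.$$
Then
$$|X_t|/m_t^2\le\kappa,\qquad |X_t|/m_t\le|\langle\lambda,U\rangle|+\kappa,\qquad |X|\le2M\ln n\ \text{ on }\{M>m_t\}. \tag{13}$$

Use the variational inequality $K_t\ge R_tf-\ln P_te^f$ with $f=\ln(1+X_t/m_t^2)$. For $|x|\le\kappa\le1/2$ we have $x-(\frac12+\kappa)x^2\le\ln(1+x)\le x$. Therefore
$$(R_t-P_t)X_t\le m_t^2K_t+\big(\tfrac12+\kappa\big)\frac{R_tX_t^2}{m_t^2}\le m_t^2K_t+\tfrac12R_t\langle\lambda,U\rangle^2+O(\kappa\ln^2n).$$
Since $P_tX=0$, the last bound in (13) gives
$$R_tX-\tfrac12R_t\langle\lambda,U\rangle^2\le m_t^2K_t+O(\kappa\ln^2n)+2\ln n\int_{M>m_t}M\,d|R_t-P_t|.$$
Average over $t$, and apply (3) and (5):
$$\mathrm E_RT(\lambda)\le\frac{q(w+u)^{1/q}}n+O(\kappa\ln^2n)+2\tau\ln n=s+o(1).$$
But $T(\lambda)\ge s'$ holds $R$-almost surely. This contradiction proves (12).

Now suppose that $|z|_{\hat\Sigma_n}\ge r$ and $\|z\|\le n$. The vector $\lambda=r\hat\Sigma_n^{-1}z/|z|_{\hat\Sigma_n}$ satisfies $\langle\lambda,z\rangle\ge r^2$ and $\lambda^{\mathsf T}\hat\Sigma_n\lambda=r^2$. Hence
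$$T(\lambda)\ge r^2-\frac{r^2}{2(1-\eta_n)},\qquad \lambda^{\mathsf T}\Sigma_0\lambda\le r^2\ln n .$$
In particular, $\|\lambda\|_*\le\ln n$ for large $n$.

Fix an $n^{-2}$-net of the dual ball of radius $\ln n$, of size polynomial in $n$. Moving $\lambda$ to the nearest point of the net changes $T$ by at most $n^{-2}(n+\ln n)$. So $T\ge s'$ at some point of the net. By (12), this has probability at most $n^{O(1)}e^{-w}$.

Finally, (1) gives $P(\|z\|>n)\le2ne^{-(n-1)^p}$, which is negligible because $p>q$. Let $s\uparrow r^2/2$. □

### 4.3 Least favorable processes

The next lemma shows that all states in an ellipsoid can imitate one reference process, at the cost appearing in Lemma 4.2.

**Lemma 4.3.** *Let $y\in\mathbb R^l$, $\Sigma\in\mathcal C_+$, $r>0$ and $\gamma=r^2/(2q\rho^2)$. There is a law $P^\circ$ under which $\bar O_n\to y$ in probability and which has the following property. For each $h\in\mathcal H$ with $|h-y|_\Sigma\le r$, there are $P^h\in\mathscr P_h$ and events $E_n$ with $P^\circ(E_n)\to1$ such that*
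$$P^h(B)\ge e^{-(1+o(1))(\gamma n)^q}\,P^\circ(B\cap E_n), \tag{14}$$
*uniformly over events $B$ determined by $O^n$.*

*Proof.* Since $\Sigma\in\mathcal C$, there is a symmetric, finitely supported random vector $Z$ with $\|Z\|\le1$ and $\mathrm EZZ^{\mathsf T}=\Sigma$. Put
$$c_0=2\max_{|z|_\Sigma\le r}\|\Sigma^{-1}z\|_*,\qquad c_t=\max\{c_0,(\gamma t)^{1/(2+p)}\},\qquad b_t=(c_t+\|y\|)^p .$$
Under $P^\circ$, let $O_t=y+c_tZ_t$, where the $Z_t$ are independent copies of $Z$. Since $c_n^2/n\to0$, we have $\bar O_n\to y$ in probability.

*Construction of $P^h$.* Let $\lambda=\Sigma^{-1}(h-y)$ and $a=2-e^{\|h\|^p}\in(0,1]$. Define
$$\ell_t=\ln\big(1+\langle\lambda,Z_t\rangle/c_t\big),\qquad L_t=\ell_1+\dots+\ell_t,\qquad L_0=0,$$
noting that $|\langle\lambda,Z_t\rangle|/c_t\le1/2$. Now draw the $Z_t$ independently, with density $e^{\ell_t}$ relative to the law of $Z$. Draw also an independent $\xi$, uniform on $[0,1]$. Call time $t$ *active* if
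$$\xi\le a\,e^{-b_k-L_{k-1}}\quad\text{for all }k\le t.$$
Set $O_t=y+c_tZ_t$ at active times and $O_t=h$ otherwise. Let $P^h$ be the law of this process.

Whether $t$ is active is determined by $(\xi,Z_1,\dots,Z_{t-1})$. Given these variables, $O_t$ has mean $y+\Sigma\lambda=h$ if $t$ is active, and equals $h$ if not. So $\mathrm E[O_t\mid O^{t-1}]=h$. Under the tilted law $e^{-L_{t-1}}$ has mean one, so $t$ is active with probability at most $ae^{-b_t}$. Therefore
$$\mathrm Ee^{\|O_t\|^p}\le a+e^{\|h\|^p}=2,$$
and $P^h\in\mathscr P_h$.

*Comparison with $P^\circ$.* Keep only the outcomes on which time $n$ is active, and integrate out $\xi$. This gives
$$P^h(B)\ge a\,\mathrm E^\circ\Big[\mathbf 1_B\exp\Big\{-\max_{k\le n}\Big(b_k-\sum_{t=k}^n\ell_t\Big)\Big\}\Big]. \tag{15}$$
Since $\lambda^{\mathsf T}\Sigma\lambda\le r^2$, Taylor's formula yields
$$-\mathrm E^\circ\ell_t\le\frac{r^2}{2c_t^2}+O(c_t^{-3}),\qquad \operatorname{Var}^\circ\ell_t=O(c_t^{-2}).$$
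By concavity of $t\mapsto t^q$,
$$\frac{r^2}{2c_t^2}\le q\gamma(\gamma t)^{q-1}\le(\gamma t)^q-(\gamma(t-1))^q .$$
Hence $\sum_{t\le n}c_t^{-2}=O(n^q)$ and $\sum_{t\le n}c_t^{-3}=o(n^q)$. By Kolmogorov's maximal inequality, the event
$$E_n=\Big\{\max_{k\le n}|L_k-\mathrm E^\circ L_k|\le n^{2q/3}\Big\}$$
has $P^\circ$-probability tending to one. On $E_n$, uniformly in $k\le n$,
$$-\sum_{t=k}^n\ell_t\le(\gamma n)^q-(\gamma(k-1))^q+o(n^q).$$
Since $b_k\sim(\gamma k)^q$, we also have $b_k=(\gamma(k-1))^q+o(n^q)$ uniformly in $k\le n$. The maximum in (15) is thus at most $(1+o(1))(\gamma n)^q$ on $E_n$, which proves (14). □

### 4.4 Exact decay constant

Define the *margin* of an action by
$$f(g;y,\Sigma)=\inf\{|h-y|_\Sigma:\ h\in\mathcal H,\ g\notin\mathrm S(h,\varepsilon)\}.$$
Let $\boldsymbol A^*$ choose a maximizer of $f(\cdot\,;\bar O_n,\hat\Sigma_n)$. Because the solution sets are closed, $f$ is an infimum of upper semicontinuous functions of $(g,y,\Sigma)$, and so is upper semicontinuous. Such a function has a Borel maximizer over the compact set $\mathcal G$ [19, Prop. 7.33]. Choosing the action whose failure would be hardest to explain is a familiar principle in large deviation efficiency [20]. The particular distance is what makes it optimal here.

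**Theorem 4.1.** *For every norm, state space and family of solution sets as above,*
$$\lim_{n\to\infty}\frac{-\ln\pi^*(\varepsilon,n)}{n^q}=\lim_{n\to\infty}\frac{-\ln\pi(\boldsymbol A^*,\varepsilon,n)}{n^q}=\Big(\frac{r_*^2}{2q\rho^2}\Big)^q. \tag{16}$$
*The limits are unchanged if each $\mathscr P_h$ is restricted to stationary ergodic processes.*

*Proof.* For the upper bound on the failure probability, we may assume $r_*>0$. Let $0<r<r_*$. The closed sets $\mathrm S(h,\varepsilon)$ with $|h-\bar O_n|_{\hat\Sigma_n}\le r$ have the finite intersection property. By compactness, some action belongs to all of them, and its margin is at least $r$. So the action chosen by $\boldsymbol A^*$ also has margin at least $r$. If it is not a solution for the true state $h$, then $|\bar O_n-h|_{\hat\Sigma_n}\ge r$. Apply Lemma 4.2 and let $r\uparrow r_*$.

For the lower bound, we may assume $r_*<\infty$. Let $r>r_*$, and choose $y$, $\Sigma$ and a conflicting set $F$ with $|h-y|_\Sigma\le r$ for all $h\in F$. For any rule $A_n$, the events $B_h=\{A_n(O^n)\notin\mathrm S(h,\varepsilon)\}$, $h\in F$, cover the sample space. One of them has $P^\circ$-probability at least $1/|F|$. By Lemma 4.3,
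$$\pi^*(\varepsilon,n)\ge\big(|F|^{-1}-o(1)\big)\exp\{-(1+o(1))(nr^2/2q)^q\}.$$
Let $r\downarrow r_*$.

Finally, fix $n$. Concatenate independent copies of the first $n$ observations under $P^h$, and shift the sequence by an independent uniform element of $\{0,\dots,n-1\}$. The resulting process is stationary and ergodic, and it belongs to $\mathscr P_h$. It gives each event $B$ determined by $O^n$ probability at least $P^h(B)/n$. The factor $1/n$ does not affect (16). □

**Corollary 4.1.** *Consider Example 2.2 with $0<\varepsilon<\rho(\ln2)^{1/p}$, over all admissible steady processes. Both $\pi^*(\varepsilon,n)$ and $\pi(\boldsymbol A_{\rm ERM},\varepsilon,n)$ have decay exponent $q$ and decay constant $\varepsilon^2/(2q\rho^2)$.*

*Proof.* The upper bound is (9). For the lower bound, apply Theorem 4.1 to $\mathcal H=\{-\mu,\mu\}$ with $\varepsilon<\mu<\rho(\ln2)^{1/p}$. Here $r_*=\mu$. Let $\mu\downarrow\varepsilon$. □

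Thus no policy has a better guarantee than (9) under the hypotheses of Theorem 3.1.

These results also determine the sample complexity. When $0<r_*<\infty$, the least $n$ for which some policy fails with probability at most $\beta$ satisfies
$$n(\varepsilon,\beta)=(1+o(1))\,\frac{2p}{2+p}\,\frac{\rho^2}{r_*^2}\Big(\ln\frac1\beta\Big)^{1+2/p}\qquad(\beta\to0). \tag{17}$$
This follows from (16), since $\pi^*$ is nonincreasing in $n$. The tail enters only through $p$ and $\rho$, and the decision problem only through $r_*$. The policy $\boldsymbol A^*$ uses neither $p$ nor $\rho$.

## 5 Applications

### 5.1 Method of moments

Let $O_t=\phi(X_t)$ be the moment statistic, with constant conditional mean $h$. Assume (1) for its Euclidean norm. Let $\mathcal G=\mathcal H$ be a compact convex state space as in Section 4, of diameter greater than $2\sqrt\varepsilon$. For the loss $\|o-g\|^2$, the excess risk is $\|g-h\|^2$, and ERM is the projection of $\bar O_n$ onto $\mathcal H$.

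Two states at distance slightly more than $2\sqrt\varepsilon$ are conflicting, so Lemma 4.1 gives $r_*\le\sqrt\varepsilon$. On the other hand, ERM can fail only if $\|\bar O_n-h\|>\sqrt\varepsilon$. By Lemmas 4.1 and 4.2 and Theorem 4.1, the optimal decay constant is therefore
$$\gamma=\frac{\varepsilon}{2q\rho^2},$$
and the method of moments attains it. For independent data with $p<1$, robust estimators improve even the exponent of the sample mean. Under the present dependence, no estimator improves its constant.

### 5.2 Large deviations of martingales

Take $h=0$, so that $(O_t)$ is a martingale difference sequence. In every finite-dimensional normed space, and for every $x>0$,
$$\lim_{n\to\infty}n^{-q}\ln\sup_{P\in\mathscr P_0}P(\|\bar O_n\|>x)=-\Big(\frac{x^2}{2q\rho^2}\Big)^q. \tag{18}$$
The upper bound follows from Lemmas 4.1 and 4.2. For the lower bound, apply Lemma 4.3 with $\|y\|$ and $r=|y|_\Sigma$ both slightly larger than $x$.

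For real martingales with $p=\rho=x=1$, the constant in (18) is $(3/2)^{1/3}\approx1.145$. The upper and lower bounds of [6, Thm. 2.1] have constants $16^{-1/3}\approx0.397$ and $3$. Optimizing Rio's moment inequality [10] over the order of the moment comes closer, but gives only $(1+p/2)^{2/p}/e$ times the true decay constant.

### 5.3 Avoiding a faulty option

ERM is optimal in the worst case over classes of losses, but it can be far from optimal in a given problem. Suppose one of $l\ge3$ options carries an extra mean cost $\mu$, where $\varepsilon<\mu<\rho(\ln2)^{1/p}$. Use the Euclidean norm, and let
$$\mathcal G=\{1,\dots,l\},\qquad Q(o,g)=o_g+\|o\|,\qquad\mathcal H=\{\mu e_1,\dots,\mu e_l\}.$$
Then $\mathrm S(\mu e_j,\varepsilon)=\mathcal G\setminus\{j\}$, so the only conflicting set is $\mathcal H$ itself.

Let $\Pi$ be the orthogonal projection onto the vectors with coordinate sum zero. The uniform law on $\mathcal H$ has covariance $\mu^2\Pi/l$. By the Cauchy–Schwarz inequality, $(\operatorname{tr}\Pi)^2\le\operatorname{tr}(\Sigma^{-1}\Pi)\operatorname{tr}(\Sigma\Pi)$. Hence, for every $y$ and every $\Sigma\in\mathcal C_+$,
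$$\max_j|\mu e_j-y|_\Sigma^2\ge\frac{\mu^2}l\operatorname{tr}(\Sigma^{-1}\Pi)\ge\frac{\mu^2(l-1)^2}l .$$
Equality is approached by taking $y$ to be the centroid of $\mathcal H$ and $\Sigma=(1-\eta)\Pi/(l-1)+\eta(I-\Pi)$, with $\eta\downarrow0$. Thus $r_*^2=\mu^2(l-1)^2/l$.

In state $\mu e_j$, ERM fails only if $\bar O_n$ lies in the cone $\{y:y_j\le y_i\text{ for all }i\}$, and it always fails in the interior of this cone. The cone contains the centroid and lies in the half-space $\langle y,\Pi e_j\rangle\le0$. Its squared distance from $\mu e_j$ is therefore $\mu^2(l-1)/l$. Apply Lemmas 4.1 and 4.2, and then Lemma 4.3 with $y$ an interior point of the cone near the centroid. They show that ERM has decay constant
$$\frac{\mu^2(l-1)}{2q\rho^2\,l}.$$
As $\beta\to0$, ERM thus needs $l-1$ times as many observations as $\boldsymbol A^*$.

## 6 Conclusion

When side information is dependent and the Orlicz bound is placed on its marginal laws, $p/(2+p)$ is the exact decay exponent of decision-making with unbounded losses. ERM attains the best general decay constant, $\varepsilon^2/(2q\rho^2)$. For each problem about a conditional mean, the best constant is $r_*^2/(2q\rho^2)$, and it is attained using only the sample mean and the sign covariance matrix. These exact constants are asymptotic, with the accuracy and the dimension held fixed. We have not determined the optimal constant for an individual infinite-dimensional class, or for a dimension of order $n^q$.
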